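# THE PRICE OF A MIS-SPECIFIED ORDERING IN VARIABLE SELECTION WITH DAG-STRUCTURED COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study exact variable selection in a Gaussian linear model whose $p\ge n$ covariates have a well-conditioned covariance matrix and follow an unknown directed acyclic graph (DAG). The DAG has in-degree at most $d$ and edge weights of size at least $\theta$. The active variables, at most $s$ in number, form connected groups of size at least $m$. Cao and Lee (2020) proved selection consistency for DAG-structured covariates when $n\beta_{\min}^2\gg\log n\log p$, and remarked that this survives a wrong ordering of the variables. We show that if up to $w$ variables are misplaced in the ordering, every method needs $n\beta_{\min}^2/\sigma^2$ to be at least of order
$$\log s+\frac{\log p}{m}+\min\Big\{\log p,\ \ell\log\Big(e+\frac{\min(w,d)}{\ell}\Big)\Big\},\qquad \ell=\log\frac1\theta .$$
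This holds for small $\theta$, $d\lesssim\theta^{-2}$ and $(s+d\theta^{-2})\log p=o(n)$. A spike and slab posterior, tuned to these parameters and not computationally efficient, attains the bound when the ordering is correct or completely unknown. It does so for every $w$ if also $d^2\log p=o(n\theta^6)$. When $d$ and $1/\theta$ are powers of $n$ and $m\ge\log p$, the threshold has order $\log n$ with the ordering and $(\log n)^2$ without it. The proof determines, up to a constant in the exponent, how many different neighbors one variable can have across the sparse DAG representations of a single covariance matrix.

## 1. Introduction

In a sparse regression with many more predictors than observations, the active set can be found only if the nonzero coefficients are large enough. For a well-conditioned Gaussian design and an unstructured active set, the smallest coefficient must satisfy $n\beta_{\min}^2/\sigma^2\gtrsim\log p$ (Wainwright, 2009; Ndaoud and Tsybakov, 2020). In genomics and elsewhere the predictors lie on a network and the active ones tend to be linked, which suggests that weaker signals can be recovered.

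For a known network there are penalized methods (Li and Li, 2008) and Markov random field priors (Li and Zhang, 2010). The sample size needed under graph-structured sparsity is studied by Huang, Zhang and Metaxas (2011), Hegde, Indyk and Schmidt (2015) and Barik, Honorio and Tawarmalani (2017). For known disjoint groups, Liu et al. (2025) give matching necessary and sufficient signal conditions for exact recovery.

For an unknown network, Peterson, Stingo and Vannucci (2016) select the variables jointly with an undirected graph. Cao and Lee (2020) use a Gaussian DAG with a given ordering, and prove joint selection consistency when $n\beta_{\min}^2\gg\log n\log p$. Their later probit analysis (Cao and Lee, 2022) requires $n\beta_{\min}^2\gtrsim\log p$. Neither condition is weaker than the one needed without a network. Remark 3 of Cao and Lee (2020) adds that variable selection remains consistent under a mis-specified ordering, and their third simulation scenario supports this.

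This raises the question of how much a DAG can lower the signal condition when its ordering cannot be trusted. The difficulty is that one covariance matrix has a different DAG for each ordering. Work on unknown orderings usually adds assumptions that make the graph learnable, such as conditions on the Cholesky factors of all orderings (van de Geer and Bühlmann, 2013; Aragam, Amini and Zhou, 2015) or equal error variances (Gao, Tai and Aragam, 2022). Cao and Lee restrict only the true DAG. Even the skeleton is then unidentifiable, and it is unclear whether connectedness of the active set is of any use.

We answer the question up to constants, for well-conditioned designs and active sets made of connected groups. Theorem 3 proves the lower bound displayed in the abstract under the growth conditions stated there. Theorem 4 matches it, with the stronger edge condition $d^2\log p=o(n\theta^6)$ needed only when $0<w<d$. The first two terms of the bound are analogous to those of Liu et al. (2025). To our knowledge the third term is new. It shows that $O(\ell)$ misplaced variables do not change the worst-case order, while an unknown ordering can raise this term from $\ell$ to $\ell^2$ and no further, however large $p$ is.

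Two facts about covariance matrices produce this term. Theorem 1 bounds the number of potential neighbors of a variable by a quantity free of $p$. Theorem 2 constructs a covariance matrix for which this number is as large as $\exp(c\ell^2)$. Both borrow from quantum query complexity. The construction iterates the Hadamard interference used by Bernstein and Vazirani (1997). The bound adapts the polynomial counting argument of Farhi et al. (1999). We combine that argument with polynomial approximation of a matrix inverse (Demko, Moss and Smith, 1984) and Macaev's theorem on triangular truncation (see Gohberg and Krein, 1970).

Section 2 fixes notation, and Section 3 describes the parameter space and the posterior. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. Preliminaries

Write $[u]=\{1,\dots,u\}$, with $[0]=\emptyset$, and let $\|\cdot\|$ be the Euclidean or operator norm. Fix $\epsilon_0\in(0,1)$. A covariance matrix is *well conditioned* if its eigenvalues lie in $[\epsilon_0,\epsilon_0^{-1}]$. The positive constants $c$ and $C$ depend only on $\epsilon_0$. Let $Q\ge4$ be the smallest integer with $(1-3/Q)^2>\epsilon_0$.

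### 2.1 Gaussian DAG models

Let $x\sim N_p(0,\Sigma)$ and $\Omega=\Sigma^{-1}$. Given an ordering $\prec$ of $[p]$, regress each variable on its predecessors:
$$x_j=\sum_{i\prec j}b_{ji}x_i+\xi_j,\qquad \xi_j\sim N(0,D_j)\ \text{independent}.$$
Then $\Omega=(I-B)^TD^{-1}(I-B)$, where $B=(b_{ji})$. The DAG $\mathscr D(\Sigma,\prec)$ has an edge $i\to j$ of weight $b_{ji}$ whenever $b_{ji}\ne0$. Its skeleton is the underlying undirected graph. We list parents first, whereas Cao and Lee list them last.

For $j\in P\subset[p]$, let $\omega(P,j)\in\mathbb R^p$ be column $j$ of the inverse of the principal submatrix $\Sigma_P$, padded with zeros. If $P$ consists of $j$ and its predecessors, or of $j$ and its parents, then
$$\omega_j(P,j)=1/D_j,\qquad \omega_i(P,j)=-b_{ji}/D_j\quad(i\ne j).\tag{2.1}$$

Suppose $\Sigma$ is well conditioned. Then $\epsilon_0\le D_j\le\epsilon_0^{-1}$. Moreover $\epsilon_0\sum_ib_{ji}^2\le\Sigma_{jj}$ and $\epsilon_0\sum_jb_{ji}^2\le\Omega_{ii}$. Hence, if all edge weights have size at least $\theta$,
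$$\text{each vertex has at most }(\epsilon_0\theta)^{-2}\text{ parents and at most }(\epsilon_0\theta)^{-2}\text{ children.}\tag{2.2}$$
Note also that $D=I$ and $\|B\|\le3/Q$ place the eigenvalues of $\Sigma$ strictly inside $[\epsilon_0,\epsilon_0^{-1}]$.

### 2.2 Mis-specified orderings

Label the variables so that the ordering supplied to the statistician is $1,\dots,p$. An ordering $\prec$ has *at most $w$ misplaced variables* if it agrees with the supplied one after at most $w$ variables are deleted. Thus $w=0$ means that the ordering is known, and $w=p$ that it is completely unknown. Put
$$\mathcal F_v=\{P\subset[p]:\ |P\,\triangle\,[u]|\le v\text{ for some }0\le u\le p\}.$$
This family contains every set of size at most $v$. It also contains every initial segment of an ordering with at most $v$ misplaced variables: take $u$ to be the largest undeleted element of the segment, or $0$ if there is none.

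The *graph of potential neighbors* $\Gamma(\Sigma,v,\eta)$ joins $i\neq j$ if $|\omega_i(P,j)|\ge\eta$ for some $P\in\mathcal F_v$ containing both. It is undirected, because $\omega_i(P,j)=\omega_j(P,i)$.

## 3. Model Specification

We observe $X\in\mathbb R^{n\times p}$ with independent $N_p(0,\Sigma)$ rows, and $Y=X\beta+\varepsilon$. Here $\varepsilon\sim N_n(0,\sigma^2I)$ is independent of $X$, and $\sigma$ is known. Let $\gamma_0$ be the support of $\beta$.

**Definition 1.** The class $\Theta_w(\rho)$ consists of the pairs $(\Sigma,\beta)$ such that $\Sigma$ is well conditioned and, for some ordering $\prec$ with at most $w$ misplaced variables, the following hold.

1. The DAG $\mathscr D_0=\mathscr D(\Sigma,\prec)$ has in-degree at most $d$, and all its edge weights have size at least $\theta$.
2. $|\gamma_0|\le s$, and $|\beta_j|\ge\rho>0$ for $j\in\gamma_0$.
3. Every connected component of the skeleton of $\mathscr D_0$ restricted to $\gamma_0$ has at least $m$ vertices.

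The eigenvalue bound and items 1 and 2 follow Cao and Lee (2020), who write $s_n$ for $\theta$. Item 3 is additional, and says that the network is informative. It is vacuous for $m=1$, and it holds with $m=6$ and $m=5$ in their first two simulation scenarios. Unlike their Condition 1, it lets inactive variables have neighbors.

Our procedure first builds a graph $\hat\Gamma$ from $X$. Let $\hat\Sigma=X^TX/n$. Let $\hat\omega^{(r)}(P,j)$ minimize $\frac12u^T\hat\Sigma u-u_j$ over vectors $u$ supported on at most $r$ elements of $P$. We use a family $\mathcal A$ of pairs $(P,j)$ with $j\in P$, and estimates $\hat\omega(P,j)$, chosen as follows.

* If $w=0$, then $\mathcal A$ consists of the pairs $([j],j)$, and $\hat\omega=\hat\omega^{(d+1)}$.
* If $w\ge d$, then $\mathcal A$ consists of the pairs with $|P|\le d+1$, and $\hat\omega=\hat\omega^{(d+1)}$.
* If $0<w<d$, then $\mathcal A$ consists of the pairs with $P\in\mathcal F_w$. Put $r=\lfloor(d+1)\{1+(\epsilon_0\theta)^{-2}\}\rfloor$ and form the matrix with columns $\hat\omega^{(r)}([p],j)$. As in Yuan (2010), let $\tilde\Omega$ be a nearest symmetric matrix in the maximum absolute column sum norm. Compute $\hat\omega(P,j)$ as $\omega(P,j)$, with $\tilde\Omega^{-1}$ in place of $\Sigma$.

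If $\Sigma$ is known, take $\hat\omega=\omega$ instead. The graph $\hat\Gamma$ contains the edge $\{i,j\}$ whenever $i\neq j$ and $|\hat\omega_i(P,j)|\ge\epsilon_0\theta/2$ for some $(P,j)\in\mathcal A$. If an estimate is undefined, $\hat\Gamma$ is empty.

Let $\hat\Delta$ be the larger of $1$ and the maximum degree of $\hat\Gamma$. Let $\mathcal M$ consist of the sets of size at most $s$ that induce in $\hat\Gamma$ only components with at least $m$ vertices. For any $g\ge1$, we use the slab of Zellner (1986):
$$\beta_\gamma\mid\gamma,X\sim N\big(0,\,g\sigma^2(X_\gamma^TX_\gamma)^{-1}\big),\qquad \pi(\gamma\mid X)\propto(1+g)^{|\gamma|/2}e^{-14\Lambda|\gamma|}\,\mathbb I\{\gamma\in\mathcal M\},$$
where $\Lambda=\log(s\hat\Delta)+m^{-1}\log(p+1)$. Let $\Pi_\gamma$ be the projection onto the columns of $X_\gamma$. Since $Y\mid\gamma,X\sim N(0,\sigma^2(I+g\Pi_\gamma))$, the posterior is
$$\pi(\gamma\mid Y,X)\propto\exp\Big\{-14\Lambda|\gamma|+\frac{g\,\|\Pi_\gamma Y\|^2}{2(1+g)\sigma^2}\Big\}\,\mathbb I\{\gamma\in\mathcal M\}.\tag{3.1}$$

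## 4. The Threshold for Selection Consistency

All parameters except $\epsilon_0$ may depend on $n$, and limits are taken as $n\to\infty$.

**Assumption 1.** $p\ge n$, $s\ge2$, $1\le m\le s$, $0<\theta\le1/Q$ and $1\le d\le(\epsilon_0\theta)^{-2}$.

By (2.2), the upper bound on $d$ loses no generality.

**Assumption 2.** $s\log p/n\to0$ and $d\log p/(n\theta^2)\to0$.

The second requirement is the edge condition in Assumption 2 of Cao and Lee (2020). The first is weaker than their $s\sqrt{\log p/n}\to0$.

Define
$$\ell=\log\frac1\theta,\qquad\Phi=\ell\log\Big(e+\frac{\min(w,d)}{\ell}\Big),\qquad\Psi=\log s+\frac{\log p}m+\min(\log p,\Phi).$$
Both $\Psi$ and $\Lambda$ are at least $\log s+s^{-1}\log p\ge\log\log p$, so both tend to infinity.

### 4.1 The number of potential neighbors

The two results in this subsection are non-asymptotic and do not use Assumptions 1 and 2.

**Theorem 1.** *Let $\Sigma$ be well conditioned, let $v\ge0$ be an integer, and let $0<\eta<1$. Put $K=\lceil\epsilon_0^{-2}\log\{2/(\epsilon_0\eta)\}\rceil$. Every vertex of $\Gamma(\Sigma,v,\eta)$ has degree at most*
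$$\Big\{\frac{4^{K+1}}{\eta}\binom{v+K}{K}\Big\}^4 .$$

No sparsity of $\Sigma$ or $\Omega$ is assumed, and $p$ does not appear, although $\mathcal F_v$ has at least $\binom pv$ members. For $\eta\asymp\theta$, the logarithm of the bound has order $\ell\log(e+v/\ell)$. A star attains this order when $v=O(\ell)$. The next example attains it for larger $v$, up to order $\theta^{-2}$.

**Theorem 2.** *Let $k\ge1$ and $s\ge2$, and let $M\ge2$ be a power of two. Put $N=(2M-1)^k$ and suppose $p\ge4N+s$. There exist a well-conditioned $\Sigma$, a set $\gamma_*$ of $s-1$ variables, a variable $h_0\in\gamma_*$, and distinct variables $j_1,\dots,j_N\notin\gamma_*$ with the following property. For each $a\le N$ there is an ordering $\prec_a$, with at most $k(2M+1)$ misplaced variables, such that in $\mathscr D(\Sigma,\prec_a)$:*

1. *in-degrees are at most $k(2M+1)$, and total degrees are at most $k(2M+1)+4M$;*
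2. *every edge weight has size at least $\epsilon_0M^{-2}(2Q^2)^{-(3k+1)}$;*
3. *$\gamma_*$ is connected, and $h_0\to j_a$ is an edge.*

All $N$ DAGs describe the same distribution. No amount of data on the covariates can therefore tell which $j_a$ is attached to $\gamma_*$.

### 4.2 A lower bound for all methods

**Theorem 3.** *Under Assumptions 1 and 2, there is a constant $c>0$ such that $n\rho^2\le c\,\sigma^2\Psi$ implies*
$$\inf_{\hat\gamma}\ \sup_{(\Sigma,\beta)\in\Theta_w(\rho)}\mathbb P(\hat\gamma\ne\gamma_0)\to1 .$$
*This holds even if the selector $\hat\gamma$ is given $\Sigma$ as well as $(Y,X)$.*

**Remark 1.** With $\Sigma$ unknown, the bound also holds over distributions that are faithful to $\mathscr D_0$, whose skeleton is identifiable. For each $n$ the proof uses finitely many hypotheses, all with eigenvalues strictly inside $[\epsilon_0,\epsilon_0^{-1}]$. The unfaithful parameters of a Gaussian DAG form a Lebesgue null set (Spirtes, Glymour and Scheines, 2000, Theorem 3.2). Each hypothesis can thus be made faithful by a small change of $(B,D)$ that moves the edge weights away from zero. The change can be small enough to stay in $\Theta_w(\rho)$ and to alter the law of $(Y,X)$ by at most $1/n$ in total variation.

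### 4.3 Strong selection consistency at the threshold

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. If $0<w<d$, suppose also that $d^2\log p/(n\theta^6)\to0$ or that $\Sigma$ is known. There is a constant $C$ such that, if $n\rho^2\ge C\sigma^2\Psi$, the posterior (3.1) satisfies*
$$\inf_{(\Sigma,\beta)\in\Theta_w(\rho)}\mathbb E\,\pi(\gamma_0\mid Y,X)\to1 .$$
*If $w=0$, then $\hat\Gamma$ also equals the skeleton of $\mathscr D_0$ with probability tending to one. In that case, over DAGs of total degree at most $\Delta_0$, where $\Delta_0\ge1$, one may replace $\Psi$ by $\log(s\Delta_0)+m^{-1}\log p$.*

Theorems 3 and 4 identify $\Psi$ as the order of the threshold for $n\rho^2/\sigma^2$. Substituting into $\Psi$, and using $s\le n$, gives the following.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $m\to\infty$, and $\log d\asymp\log(1/\theta)\asymp\log n$. With a known ordering, the threshold is $o(\log p)$ if and only if $\log p/\log n\to\infty$. With an unknown ordering, it is $o(\log p)$ if and only if $\log p/(\log n)^2\to\infty$.*

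## 5. Illustrations

In the first setting, $1/\theta$, $d$, $s$, $m$ and $\log p$ all have order $n^{1/10}$. Theorems 3 and 4 then apply for every $w$. The condition of Cao and Lee (2020) reads $n\rho^2\gg n^{1/10}\log n$. Table 1 gives the exact orders.

**Table 1.** Threshold for $n\rho^2/\sigma^2$ in the first setting.

| Information available | Order of the threshold |
|---|---|
| No connectedness ($m=1$ instead) | $n^{1/10}$ |
| Ordering unknown, or $w=n^{\alpha}$ for a fixed $\alpha>0$ | $(\log n)^2$ |
| $w\asymp(\log n)^2$ | $\log n\,\log\log n$ |
| Ordering known, or $w=O(\log n)$ | $\log n$ |

The second setting shows that the loss can be far greater for DAGs of small total degree, even when $p=n$. In Theorem 2 take $M=2$, $s=m=\lfloor\log p\rfloor$ and $k=\lfloor c\log p\rfloor$. Choose $c$ so small that $4N+s\le p$ and all weights have size at least $\theta=n^{-1/4}$. Let the active set be one of the sets $\gamma_*\cup\{j_a\}$.

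Total degrees are at most $5k+8$. Given the true ordering, $n\rho^2/\sigma^2\ge C\log\log p$ therefore suffices by Theorem 4. The supplied ordering misplaces at most $5k$ of the $p$ variables. Yet with it every method fails when $n\rho^2/\sigma^2\le\epsilon_0k\log3\asymp\log p$, by Lemma 2 below.

## 6. Discussion

When the active variables form large connected groups, the signal condition of Cao and Lee (2020) can be weakened greatly, and $\Psi$ is the limit of the improvement under the conditions of Theorem 4. At their signal strength the network is not needed, which explains why a wrong ordering does no harm there. At the threshold, the ordering matters through the term $\Phi$.

We have not shown that their Markov random field prior attains $\Psi$. Our posterior uses $\epsilon_0,\theta,d,w,s,m$ and $\sigma$, and involves exhaustive search. The constants in the two bounds do not match. Finally, for $0<w<d$ and unknown $\Sigma$, we do not know whether Assumption 2 alone suffices for the upper bound.

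## Supplementary Material

### S1. Proof of Theorem 1

Let $\|G\|_{S_t}$ be the $\ell^t$ norm of the singular values of $G$. The following lemma is a case of Macaev's theorem, and we include its classical short proof.

**Lemma 1.** *Fix integers $u_1,\dots,u_N$. Let $\mathcal T$ act on complex $p\times N$ matrices by keeping entry $(i,a)$ if $i\le u_a$ and setting it to zero otherwise. Then $\|\mathcal TG\|_{S_{4/3}}\le3\|G\|_{S_{4/3}}$.*

*Proof.* Put $U=\mathcal TG$. Entry $(i,i')$ of $U(G-U)^*$ vanishes unless $i\le u_a<i'$ for some $a$. So $UG^*-UU^*$ is strictly triangular, and its square has trace zero. Expanding the square and applying Hölder's inequality for Schatten norms gives
$$\|U\|_{S_4}^4\le2\|U\|_{S_4}^3\|G\|_{S_4}+\|U\|_{S_4}^2\|G\|_{S_4}^2 .$$
Hence $\|U\|_{S_4}\le(1+\sqrt2)\|G\|_{S_4}$. Since $\mathcal T$ is self-adjoint for the trace inner product, the same bound holds in the dual norm $S_{4/3}$. ∎

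*Proof of Theorem 1.* Fix $j$, and let $i_1,\dots,i_N$ be its distinct neighbors. Choose $P_a\ni j$ and $u_a$ with $|\omega_{i_a}(P_a,j)|\ge\eta$ and $|P_a\triangle[u_a]|\le v$.

*Step 1: approximation by polynomials.* Put $R=I-\epsilon_0\Sigma$, so that $\|R\|\le1-\epsilon_0^2$. Let $Z_P$ be the coordinate projection onto $P$, and $e_j$ the $j$th unit vector. The Neumann series gives
$$\omega(P,j)=\epsilon_0\sum_{k\ge0}(Z_PR)^ke_j .$$
The terms with $k>K$ have total norm at most $\epsilon_0^{-1}\exp(-\epsilon_0^2K)\le\eta/2$.

For $z\in\mathbb C^p$ define $p\times N$ matrices
$$G_0=e_j\mathbf 1^T,\qquad G_k=\mathcal T(RG_{k-1})+\operatorname{diag}(z)RG_{k-1},\qquad F(z)=\epsilon_0\sum_{k=0}^KG_k .$$
Column $a$ of $G_k$ is $\{(Z_{[u_a]}+\operatorname{diag}(z))R\}^ke_j$. Let $f_a(z)$ be entry $(i_a,a)$ of $F(z)$. It is a polynomial of degree at most $K$ with real coefficients.

*Step 2: each polynomial has a large coefficient.* At the point $z^a=\mathbf 1_{P_a}-\mathbf 1_{[u_a]}$ we have $Z_{[u_a]}+\operatorname{diag}(z^a)=Z_{P_a}$. Therefore $|f_a(z^a)|\ge\eta/2$. This point has at most $v$ nonzero coordinates, each equal to $\pm1$. So at most $L=\binom{v+K}{K}$ monomials of degree at most $K$ are nonzero there, and each has modulus one. Some monomial $\mu_a(z)$ of $f_a$ thus has a coefficient $c_a$ with $|c_a|\ge\eta/(2L)$.

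*Step 3: averaging.* Let the coordinates of $z$ be independent and uniform on the unit circle, so that distinct monomials are orthonormal. Lemma 1 gives $\|G_k\|_{S_{4/3}}\le4\|G_{k-1}\|_{S_{4/3}}$. Since $G_0$ has rank one, $\|G_0\|_{S_{4/3}}=\sqrt N$. Thus $\|F(z)\|_{S_{4/3}}\le4^{K+1}\sqrt N/2$.

Let $J(z)$ have entry $\operatorname{sgn}(c_a)\mu_a(z)$ at $(i_a,a)$ for each $a$, and zeros elsewhere. The $i_a$ are distinct, so $J(z)$ has orthonormal columns and $\|J(z)\|_{S_4}=N^{1/4}$. Consequently
$$\frac{N\eta}{2L}\le\sum_a|c_a|=\mathbb E\operatorname{tr}\{J(z)^*F(z)\}\le\frac{4^{K+1}}2N^{3/4}.$$
Solving for $N$ proves the theorem. ∎

### S2. Proof of Theorem 2

*Step 1: the covariance matrix.* Delete the constant column of the Sylvester Hadamard matrix of order $2M$, and call the result $H$. Its $2M-1$ columns are orthogonal, and each has $M$ entries $+1$ and $M$ entries $-1$.

We define a base DAG with $D=I$. Its *hubs* are the nodes of a complete $(2M-1)$-ary tree of depth $k$, with root $h_0$ and leaves $j_1,\dots,j_N$. Each non-leaf hub $h$ has $2M$ *relays* $(h,1),\dots,(h,2M)$, which link it to its successors $h^1,\dots,h^{2M-1}$ in the tree:
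$$x_{(h,t)}=\frac{x_h}{Q\sqrt M}+\xi_{(h,t)},\qquad x_{h^i}=\frac1{Q\sqrt M}\sum_{t=1}^{2M}H_{ti}\,x_{(h,t)}+\xi_{h^i}.$$
A directed path with weights $1/Q$ runs from $h_0$ through $s-2$ new vertices. Let $\gamma_*$ be this path, including $h_0$. There are at most $3N/2$ hubs and $2N$ relays, so the construction fits in $[p]$. The remaining vertices are isolated. Number the vertices so that $h_0$ is first and parents precede children.

The tree contributes blocks of $B$ that share no rows or columns, each of norm $\sqrt2/Q$. The path contributes a matrix of norm at most $1/Q$. So $\|B\|\le3/Q$, and $\Sigma$ is well conditioned.

The effects of a hub on a successor cancel across the relays. Conditioning on the relays with negative sign will remove the cancellation along one chosen branch.

*Step 2: the orderings.* Fix a leaf $j_a$, and let $h_0,h_1,\dots,h_k=j_a$ be its branch. Split the relays of $h_{l-1}$ into sets $U_l$ and $V_l$ of size $M$, according to whether their weight in $x_{h_l}$ is positive or negative. Let $A$ be the union of the $r=3k+1$ *blocks* $\{h_0\},\dots,\{h_k\}$ and $U_1,V_1,\dots,U_k,V_k$.

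The ordering $\prec_a$ begins with
$$h_0,\ V_1,\ \dots,\ V_k,\ h_k .$$
It continues with the other blocks of $A$, one block at a time, and ends with the vertices outside $A$ in their original order. At most $|A|-1=k(2M+1)$ variables are misplaced.

In the base DAG, $A$ contains the parents of all its members. Hence, under $\prec_a$, a vertex outside $A$ is preceded by all its base parents and by none of its base descendants. It therefore keeps its parents and weights. A vertex in $A$ has all its new parents in $A$. Base in-degrees are at most $2M$ and base total degrees at most $4M$, so item 1 follows. Item 2 also follows for edges into vertices outside $A$.

*Step 3: reduction to blocks.* Let $W$ be the $|A|\times r$ matrix whose columns are the indicators of the blocks, scaled to unit length. The base weights on $A$ satisfy $B_A=W\bar BW^T$, where the nonzero entries of $\bar B$ are
$$\bar B_{U_l,h_{l-1}}=\bar B_{V_l,h_{l-1}}=\bar B_{h_l,U_l}=1/Q,\qquad \bar B_{h_l,V_l}=-1/Q .$$
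Since $A$ contains the parents of its members,
$$(\Sigma_A)^{-1}=(I-B_A)^T(I-B_A)=I-WEW^T,\qquad E=\bar B+\bar B^T-\bar B^T\bar B .$$
The matrix $Q^2E$ has integer entries, and $\|E\|\le2\sqrt2/Q+2/Q^2<1$.

*Step 4: the edge $h_0\to h_k$.* Put $V=\bigcup_lV_l$. Given $x_V$, the precision matrix of $x_{A\setminus V}$ is $I-W'E'W'^T$. Here $W'$ and $E'$ are the restrictions of $W$ and $E$ to the blocks $h_0,U_1,h_1,\dots,U_k,h_k$. The inverse of this precision matrix is
$$I-W'W'^T+W'(I-E')^{-1}W'^T .$$
The only nonzero off-diagonal entries of $\bar B^T\bar B$ pair $U_l$ with $V_l$. So $I-E'$ is tridiagonal, with every entry next to the diagonal equal to $-1/Q$. By the cofactor formula,
$$\operatorname{Cov}(x_{h_0},x_{h_k}\mid x_V)=\frac{Q^{-2k}}{\det(I-E')}\ne0 .$$
The predecessors of $h_k$ are exactly $\{h_0\}\cup V$, so $h_0\to h_k$ is an edge. The path $\gamma_*$ keeps its edges by Step 2. This proves item 3.

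*Step 5: no edge inside $A$ is too weak.* Let $P\subset A$ be the initial segment of $\prec_a$ ending at a vertex $j$. Let $W_1$ and $W_2$ consist of the rows of $W$ in $P$ and in $A\setminus P$, and put $F=W_2^TW_2$. Taking a Schur complement in $(\Sigma_A)^{-1}$ and summing the Neumann series gives
$$(\Sigma_P)^{-1}=I-W_1\{E+EW_2^T(I-W_2EW_2^T)^{-1}W_2E\}W_1^T=I-W_1E(I-FE)^{-1}W_1^T .$$

The segment $P$ splits at most one block. So $F$ is diagonal with entries $0$ or $1$, except possibly one entry in $[0,1]\cap M^{-1}\mathbb Z$. The entries of $I-FE$ thus lie in $Q^{-2}\mathbb Z$, apart from one row whose entries lie in $M^{-1}Q^{-2}\mathbb Z$. It follows that $E\operatorname{adj}(I-FE)$ has entries in $M^{-1}Q^{-2r}\mathbb Z$.

Since $\|FE\|<1$, we have $0<|\det(I-FE)|\le2^r$. Every nonzero entry of $E(I-FE)^{-1}$ therefore has size at least $M^{-1}(2Q^2)^{-r}$. Each row of $W_1$ has a single nonzero entry, which is at least $M^{-1/2}$. So every nonzero off-diagonal entry of $(\Sigma_P)^{-1}$ has size at least $M^{-2}(2Q^2)^{-r}$. Item 2 now follows from (2.1), because the residual variances under $\prec_a$ are at least $\epsilon_0$. ∎

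### S3. Proof of Theorem 3

We use a standard change of measure.

**Lemma 2.** *Let $\Sigma$ be well conditioned. Let $J_1,\dots,J_N$ be distinct sets of size $t$, all disjoint from a set $\gamma_*$. Let $\mathbb P_a$ be the law of $(Y,X)$ when $\beta=\rho\mathbf 1_{\gamma_*\cup J_a}$. If $N\to\infty$ and $nt\rho^2\le\epsilon_0\sigma^2\log N$, then*
$$\sup_{\hat\gamma}\frac1N\sum_a\mathbb P_a(\hat\gamma=\gamma_*\cup J_a)\to0 .$$

*Proof.* Let $\mathbb P_*$ correspond to $\beta=\rho\mathbf 1_{\gamma_*}$, and put $T_a=\rho^2\|X\mathbf 1_{J_a}\|^2/\sigma^2$. Under $\mathbb P_a$,
$$\log\frac{d\mathbb P_a}{d\mathbb P_*}=\frac{T_a}2+\sqrt{T_a}\,Z,\qquad Z\sim N(0,1).$$
The variable $T_a$ is stochastically at most $(\chi^2_n/n)\log N$. So the likelihood ratio is at most $N^{3/4}$ with $\mathbb P_a$-probability $1-o(1)$, uniformly in $a$. Hence
$$\mathbb P_a(\hat\gamma=\gamma_*\cup J_a)\le o(1)+N^{3/4}\,\mathbb P_*(\hat\gamma=\gamma_*\cup J_a).$$
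These events are disjoint, so the average is at most $o(1)+N^{-1/4}$. ∎

*Proof of Theorem 3.* It suffices to find in $\Theta_w(\rho)$ a family as in Lemma 2 with $t^{-1}\log N\ge c\Psi$. Such a family has a single $\Sigma$, so knowing $\Sigma$ does not help. By passing to subsequences, we may assume that the same case below applies for all $n$. The largest of the three terms of $\Psi$ is at least $\Psi/3\to\infty$. Assumption 2 and $p\ge n$ show that $s$, $d$ and $\theta^{-2}$ are $o(p)$. All statements below are for large $n$.

Cases 1 to 3 use DAGs with $D=I$, in-degree at most one and $\|B\|\le2/Q$, numbered so that no variable is misplaced. Weights equal $1/Q\ge\theta$ unless stated otherwise.

*Case 1: $\log s$ is largest.* Let $\gamma_*$ be a directed path on $s-1$ vertices, and give each of its vertices one further child. Take these children as singletons $J_a$. Then $t=1$ and $N=s-1$.

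*Case 2: $m^{-1}\log p$ is largest.* Then $m\le\log p$. Take $\gamma_*=\emptyset$, and let the $J_a$ be $N=\lfloor p/m\rfloor\ge\sqrt p$ disjoint directed paths with $t=m$ vertices each.

In the remaining cases $\min(\log p,\Phi)$ is largest. Put $v=\min(w,d)$. Since $v\le(\epsilon_0\theta)^{-2}$, we have $\Phi\le C\ell^2$, and so $\ell\to\infty$.

*Case 3: $v\le6\ell$.* Then $\Phi\le3\ell$. Let $\gamma_*$ be a directed path on $s-1$ vertices. Give its first vertex $N=\lfloor(Q\theta)^{-2}\rfloor$ further children with weight $\theta$, and take them as singletons $J_a$. Then $\log N\ge\ell\ge\Phi/3$.

*Case 4: $v>6\ell$.* Let $M$ be the largest power of two not exceeding $\min\{v/(3\ell),\theta^{-1/4}\}$, so that $M\ge2$. Either $v/\ell<6M$, or $\theta^{-1/4}<2M$ and then $v/\ell\le\epsilon_0^{-2}(2M)^8$. In both cases
$$\log(2M-1)\ge c\log(e+v/\ell).\tag{S.1}$$

Put $k_0=\lfloor\ell/\{12\log(2Q^2)\}\rfloor$. Let $k$ be the largest integer with $k\le k_0$ and $N=(2M-1)^k\le p/8$. Then $k\ge1$, because $2M-1\le d=o(p)$. Also $4N+s\le p$, so Theorem 2 applies. We have
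$$k(2M+1)\le3\ell M\le\min(w,d),\qquad \epsilon_0M^{-2}(2Q^2)^{-(3k+1)}\ge\frac{\epsilon_0\theta^{3/4}}{2Q^2}\ge\theta .$$
Each set $\gamma_*\cup\{j_a\}$ has $s\ge m$ vertices and is connected in $\mathscr D(\Sigma,\prec_a)$. So the family with $J_a=\{j_a\}$ lies in $\Theta_w(\rho)$.

If $k=k_0$, then (S.1) gives $\log N\ge c\Phi$. Otherwise $N^2\ge N(2M-1)>p/8$, and so $\log N\ge c\log p$. ∎

### S4. Proof of Theorem 4

Put $\delta(r)=\max_{|T|\le r}\|\hat\Sigma_T-\Sigma_T\|$. The singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Take $t=2\sqrt{r\log p}$ and a union bound over the sets of size $r$. For $r\log p\le n$ this gives
$$\mathbb P\big\{\delta(r)\le C\sqrt{r\log p/n}\big\}\ge1-2/p .\tag{S.2}$$

**Lemma 3.** *Under the assumptions of Theorem 4, the following hold with probability tending to one, uniformly over $\Theta_w(\rho)$. The graph $\hat\Gamma$ contains the skeleton of $\mathscr D_0$, with equality if $w=0$, and $\Lambda\le C\Psi$.*

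*Proof.* Suppose that $\omega=\omega(P,j)$ has at most $r$ nonzero entries and that $\delta(2r)\le\epsilon_0/2$. Put $u=\hat\omega^{(r)}(P,j)-\omega$. Since $u$ is supported in $P$, we have $u_j=u^T\Sigma\omega$. Comparing the objective at the minimizer and at $\omega$ gives
$$0\ge\tfrac12u^T\hat\Sigma u+u^T(\hat\Sigma-\Sigma)\omega\ge\tfrac14\epsilon_0\|u\|^2-\epsilon_0^{-1}\delta(2r)\|u\| .$$
Hence
$$\|u\|\le4\epsilon_0^{-2}\delta(2r).\tag{S.3}$$

We claim that, with probability at least $1-2/p$,
$$\max_{(P,j)\in\mathcal A}\|\hat\omega(P,j)-\omega(P,j)\|=o(\theta).\tag{S.4}$$
This is trivial if $\Sigma$ is known. If $w=0$ or $w\ge d$, each $\omega(P,j)$ with $(P,j)\in\mathcal A$ has at most $d+1$ nonzero entries. Then (S.2), (S.3) and Assumption 2 give (S.4).

Now let $0<w<d$. Column $i$ of $\Omega$ is a combination of the rows of $I-B$ indexed by $i$ and its children. By (2.2) it has at most $r$ nonzero entries, where $r\le Cd\theta^{-2}$ is as in Section 3. By (S.2) and (S.3), every estimated column has $\ell^1$ error at most $Cr\sqrt{\log p/n}=o(\theta)$.

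Symmetrization at most doubles the maximum column error, because $\Omega$ is symmetric. That error bounds the operator norm of the symmetric matrix $\tilde\Omega-\Omega$, so $\|\tilde\Omega-\Omega\|=o(\theta)$. Inversion is Lipschitz near well-conditioned matrices, and principal submatrices of $\Sigma$ are well conditioned. Inverting, restricting to $P$ and inverting again gives (S.4).

For each edge $i\to j$ of $\mathscr D_0$, some $(P,j)\in\mathcal A$ satisfies (2.1), so that $|\omega_i(P,j)|\ge\epsilon_0\theta$. By (S.4), for large $n$,
$$\text{skeleton of }\mathscr D_0\ \subset\ \hat\Gamma\ \subset\ \Gamma(\Sigma,v,\epsilon_0\theta/4),\qquad v=\min(w,d)+1 .$$
If $w=0$, every pair in $\mathcal A$ satisfies (2.1), so the first inclusion is an equality.

Apply Theorem 1 with $\eta=\epsilon_0\theta/4$. Then $\ell\le K\le C\ell$ and $\log\binom{v+K}{K}\le K\log(e+ev/K)$. It follows that $\log\hat\Delta\le C\Phi$. Since also $\hat\Delta\le p$, we obtain $\Lambda\le C\Psi$. ∎

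*Proof of Theorem 4.* Rescale so that $\sigma=1$. Condition on a design $X$ for which $\delta(2s)\le\epsilon_0/2$ and the conclusion of Lemma 3 holds. Such designs have probability tending to one, and for them $\gamma_0\in\mathcal M$. Both signal conditions in the theorem imply $n\epsilon_0\rho^2\ge448\Lambda$ when $C$ is large. We show that this inequality suffices.

*Step 1: counting models.* For $\gamma\in\mathcal M$, put $k_+=|\gamma\setminus\gamma_0|$, $k_-=|\gamma_0\setminus\gamma|$ and $k=k_++k_-$. Fix $(k_+,k_-)$. We count by growing connected sets from roots, as in Huang, Zhang and Metaxas (2011).

There are at most $s^{k_-}$ choices of $\gamma\cap\gamma_0$. At most $k_+/m$ components of $\gamma$ are disjoint from $\gamma_0$. A set containing one root from each of them can be chosen in at most $(p+1)^{k_+/m}$ ways. The other new vertices can be added one at a time, each adjacent to a vertex already present, with at most $s\hat\Delta$ choices each. So at most $e^{\Lambda k}$ models have the given $(k_+,k_-)$.

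*Step 2: comparing fits.* Put $T=\gamma\cup\gamma_0$. Then
$$\|\Pi_\gamma Y\|^2-\|\Pi_{\gamma_0}Y\|^2=\|(\Pi_T-\Pi_{\gamma_0})\varepsilon\|^2-\|(I-\Pi_\gamma)X\beta+(\Pi_T-\Pi_\gamma)\varepsilon\|^2 .$$
Since $\delta(2s)\le\epsilon_0/2$, we have $\|(I-\Pi_\gamma)X\beta\|^2\ge n\epsilon_0k_-\rho^2/2$. Using $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$, the difference above is at most
$$\|(\Pi_T-\Pi_{\gamma_0})\varepsilon\|^2+\|(\Pi_T-\Pi_\gamma)\varepsilon\|^2-n\epsilon_0k_-\rho^2/4 .$$

The first two terms are chi-squared with $k_+$ and $k_-$ degrees of freedom. By Chernoff's bound, each exceeds $12\Lambda k$ with probability at most $2^{k/2}e^{-3\Lambda k}$. By Step 1, the probability that this happens for some $\gamma\ne\gamma_0$ in $\mathcal M$ is at most
$$2\sum_{k\ge1}(k+1)2^{k/2}e^{-2\Lambda k}.$$
This tends to zero uniformly, because $\Lambda\ge\log\log p$.

*Step 3: summing posterior ratios.* Outside that event, (3.1) and $\frac14\le\frac{g}{2(1+g)}\le\frac12$ give
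$$\log\frac{\pi(\gamma\mid Y,X)}{\pi(\gamma_0\mid Y,X)}\le-14\Lambda(k_+-k_-)+12\Lambda k-\frac{n\epsilon_0k_-\rho^2}{16}\le-2\Lambda k .$$
The sum of these ratios over $\gamma\ne\gamma_0$ is therefore at most $\sum_{k\ge1}(k+1)e^{-\Lambda k}$, which tends to zero. ∎

## References

Aragam, B., Amini, A. A. and Zhou, Q. (2015). Learning directed acyclic graphs with penalized neighbourhood regression. arXiv:1511.08963.

Barik, A., Honorio, J. and Tawarmalani, M. (2017). Information theoretic limits for linear prediction with graph-structured sparsity. arXiv:1701.07895.

Bernstein, E. and Vazirani, U. (1997). Quantum complexity theory. *SIAM J. Comput.* **26**, 1411–1473.

Cao, X. and Lee, K. (2020). Joint Bayesian variable and DAG selection consistency for high-dimensional regression models with network-structured covariates. arXiv:2004.09306.

Cao, X. and Lee, K. (2022). Consistent and scalable Bayesian joint variable and graph selection for disease diagnosis leveraging functional brain network. arXiv:2203.07108.

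Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43**, 491–499.

Farhi, E., Goldstone, J., Gutmann, S. and Sipser, M. (1999). How many functions can be distinguished with $k$ quantum queries? arXiv:quant-ph/9901012.

Gao, M., Tai, W. M. and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. arXiv:2201.10548.

Gohberg, I. C. and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society.

Hegde, C., Indyk, P. and Schmidt, L. (2015). A nearly-linear time framework for graph-structured sparsity. *Proc. 32nd International Conference on Machine Learning*.

Huang, J., Zhang, T. and Metaxas, D. (2011). Learning with structured sparsity. *J. Mach. Learn. Res.* **12**, 3371–3412.

Li, C. and Li, H. (2008). Network-constrained regularization and variable selection for analysis of genomic data. *Bioinformatics* **24**, 1175–1182.

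Li, F. and Zhang, N. R. (2010). Bayesian variable selection in structured high-dimensional covariate spaces with applications in genomics. *J. Amer. Statist. Assoc.* **105**, 1202–1214.

Liu, S., Li, Z., Zhang, Y. and Yin, J. (2025). Exact recovery in the double sparse model: sufficient and necessary signal conditions. arXiv:2501.04551.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory* **66**. arXiv:1809.03145.

Peterson, C. B., Stingo, F. C. and Vannucci, M. (2016). Joint Bayesian variable and graph selection for regression models with network-structured predictors. *Stat. Med.* **35**, 1017–1031.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

van de Geer, S. and Bühlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.* **41**, 536–567.

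Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55**, 5728–5741.

Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *J. Mach. Learn. Res.* **11**, 2261–2286.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*, 233–243. North-Holland.
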